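\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Bin}{Bin}

\title{The Sample Complexity of A/B Testing by\\ Confidence Set Intersection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\onecolumn

\begin{document}
\maketitle

\begin{abstract}
A common A/B test declares two distributions different when their confidence sets are disjoint. Recent work makes this test computable for the \emph{minimum-volume confidence sets} (MVCs) of the multinomial parameter, with the aim of saving samples \cite{lin2026}. This paper determines how many samples such tests need. For \emph{every} choice of confidence sets at level $1-\alpha$, detecting a total variation distance $\eps$ over $k$ categories takes order $(k+\log(1/\alpha))/\eps^2$ samples. This is the cost of learning the distributions, and for small $\eps$ and fixed $\alpha$ it is $\sqrt k$ times the cost of a direct test. For MVCs we find the sample complexity of every individual pair of distributions, up to universal constants. We then obtain the sharp worst-case constants. As $k\to\infty$ with $k\eps^2\to0$, the best confidence sets need $(0.4444\ldots+o(1))\,k/\eps^2$ samples, while MVCs need $(0.8553\ldots+o(1))\,k/\eps^2$. Minimum volume therefore costs almost twice the necessary number of samples, even among intersection tests.
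\end{abstract}

\section{Introduction}

Confidence sets give a simple way to compare two populations: build one set from each sample, and report a difference if no parameter lies in both. The test is valid whenever the sets are, and shrinking the sets can only increase its power. This is one of the main reasons for seeking tight confidence sets.

For categorical data, the level-set construction of Sterne \cite{sterne} and of Chafa\"i and Concordet \cite{chafai} has minimum average volume, as shown by Malloy, Tripathy and Nowak \cite{malloy}. These MVCs have irregular geometry \cite{lin2022}. Lin, Chen, Li, Pimentel-Alarc\'on and Malloy \cite{lin2026} gave a certified algorithm for deciding whether two of them intersect. Both \cite{lin2022} and \cite{lin2026} are motivated by the sample complexity of A/B testing, but neither bounds it. Two questions remain. How many samples does the MVC test need, and can other confidence sets do better?

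In one dimension, comparing intervals by overlap is known to be conservative \cite{schenker}. The loss is a constant factor, and it can be repaired by lowering the confidence level to about $83\%$ \cite{goldstein}. For the one-sample test behind the MVCs, Resin \cite{resin} gives a chi-square limit at fixed $k$ and studies power and bias. For unrestricted two-sample tests, Chan, Diakonikolas, Valiant and Valiant \cite{chan}, following \cite{batu}, showed that order $k^{2/3}/\eps^{4/3}+\sqrt k/\eps^2$ samples are necessary and sufficient. We know of no earlier lower bound beyond this one that holds for all confidence sets.

It is easy to see why Euclidean balls lose power in high dimension. Two standard Gaussian observations in $\mathbb R^k$ with the same mean are about $\sqrt{2k}$ apart, but their confidence balls separate only at distance about $2\sqrt k$. Arbitrary confidence sets are harder to rule out, since they may be disconnected, asymmetric or randomized. Indistinguishability arguments do not help, because at the sample sizes in question the two hypotheses \emph{can} be distinguished.

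This paper answers both questions. The lower bounds rest on a coupling. Starting from samples of two distant distributions, we construct a random third parameter under which each sample, viewed alone, has the correct law. Coverage then places this parameter in both confidence sets, whatever their shape. Section~\ref{sec:problem} states the results. Section~\ref{sec:all} proves the general lower bound, Section~\ref{sec:mvc} analyzes the MVC test, and Section~\ref{sec:sharp} finds the sharp constants.

\section{Notation and Basic Definitions}

Let $\Delta_k$ be the probability simplex on $k\ge2$ categories. For $\theta\in\Delta_k$, let $\PP_\theta(x)$ be the probability that $n$ i.i.d.\ draws from $\theta$ have count vector $x$. We write
\[
\TV(p,q)=\tfrac12\|p-q\|_1,\qquad h^2(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2,
\]
and use the same symbols for general laws. Recall that $\TV\le h$ and that $h^2$ is subadditive over products. For a nonnegative vector $a$, let $|a|=\sum_ia_i$, and let $\Poi(a)$ be the law of independent Poisson counts with means $a_i$. The scalar Poisson law has mass function $\pi_\lambda$ and entropy $H(\lambda)$. The letters $G,G'$ denote standard normal variables and $S$ a uniform sign, all independent. Logarithms are natural, and $c,C$ are positive universal constants that may change from line to line.

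\begin{defi}[Confidence set]
A \emph{confidence set} at level $1-\alpha$ maps an ordered sample of size $n$, and possibly independent auxiliary randomness, to a set $\cC\subseteq\Delta_k$ such that $\PP_\theta(\theta\notin\cC)\le\alpha$ for every $\theta$. All events considered are assumed measurable.
\end{defi}

\begin{defi}[$p$-value and MVC \cite{malloy,lin2026}]
For a count vector $x$, let
\[
\rho_x(\theta)=\sum_{y:\ \PP_\theta(y)\le\PP_\theta(x)}\PP_\theta(y),\qquad
\cC^\star_\alpha(x)=\{\theta\in\Delta_k:\ \rho_x(\theta)\ge\alpha\}.
\]
\end{defi}

We use the Efron--Stein inequality \cite[Thm.~3.1]{blm} in the form obtained by deleting one draw at a time. For a multinomial vector $X$ and any function $\Psi$,
\begin{equation}\label{eq:es}
\Var\Psi(X)\le\E\sum_iX_i\big(\Psi(X)-\Psi(X-e_i)\big)^2 .
\end{equation}
For a function of two independent multinomial vectors, the two corresponding sums are added.

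\section{Sample Complexity of the Intersection Problem}\label{sec:problem}

Let $X$ and $Y$ be the counts of independent samples of size $n$ from $p$ and $q$. An \emph{intersection test} builds a confidence set at level $1-\alpha$ from each sample and rejects $p=q$ when the sets are disjoint. The two constructions may differ. The \emph{power} at $(p,q)$ is the probability of rejection, and the \emph{size} is the supremum of the power over $p=q$. The \emph{MVC test} uses $\cC^\star_\alpha(X)$ and $\cC^\star_\alpha(Y)$. Throughout, $0<\alpha\le1/4$.

\begin{defi}[Sample complexities]
Let $N(k,\eps,\alpha)$ be the least $n$ for which some intersection test has power at least $3/4$ whenever $\TV(p,q)\ge\eps$. Let $N^\star(k,\eps,\alpha)$ be the least such $n$ for the MVC test. Let $n^\star(p,q,\alpha)$ be the least $n$ for which the MVC test has power at least $3/4$ at the single pair $(p,q)$.
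\end{defi}

\begin{thm}[Intersection testing is as hard as learning]\label{thm:all}
For all $k\ge2$ and $0<\eps\le1$,
\[
c\,\frac{k+\log(1/\alpha)}{\eps^2}\ \le\ N(k,\eps,\alpha)\ \le\ N^\star(k,\eps,\alpha)\ \le\ C\,\frac{k+\log(1/\alpha)}{\eps^2}.
\]
\end{thm}

For small $\eps$, this is the order of the number of samples needed to learn $p$ within $\eps$ with probability $1-\alpha$ \cite{canonne}. The bound holds at confidence level $75\%$, so the one-dimensional repair of \cite{goldstein} does not remove it. It also covers sequential tests that stop when two time-uniform confidence sequences separate, because the intersection of the first $n$ sets of such a sequence is a confidence set.

\begin{thm}[The MVC test at every pair]\label{thm:pair}
For all distinct $p,q\in\Delta_k$,
\[
c\,\frac{k+\log(1/\alpha)}{h^2(p,q)}\ \le\ n^\star(p,q,\alpha)\ \le\ C\,\frac{k+\log(1/\alpha)}{h^2(p,q)}.
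\]
The power is at least $3/4$ for every $n$ beyond the upper bound.
\end{thm}

Thus MVCs pay for all $k$ categories even when only two of them ever occur. Other confidence sets avoid this. By \cite[Thm.~2.1]{cohen}, the total variation ball around $x/n$ of radius $n^{-1}\sum_i\sqrt{x_i}+3\sqrt{\log(2/\alpha)/(2n)}$ is a confidence set. It separates pairs supported on two categories with $O(\log(1/\alpha)/\eps^2)$ samples. On individual pairs, MVCs can therefore lose a factor of order $k$.

To state the sharp results, define $\mu>0$ and $\gamma$ by
\begin{equation}\label{eq:constants}
\E\big|\mu+G/\sqrt2\big|=\E|G|,\qquad \gamma=\max_{\lambda\ge0}\{H(\lambda)-\lambda\}.
\end{equation}
Numerically, $\mu\approx0.66665$ and $\gamma\approx0.4277$. The maximum is attained at a point $\lambda_\star\approx0.5$.

\begin{thm}[Sharp constants]\label{thm:sharp}
Fix $\alpha$, and let $k\to\infty$ and $\eps\to0$. Then:
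\begin{itemize}
\item[(a)] $N^\star(k,\eps,\alpha)=(2\gamma+o(1))\,k/\eps^2$, where $2\gamma\approx0.8553$.
\item[(b)] $N(k,\eps,\alpha)\le(\mu^2+o(1))\,k/\eps^2$, where $\mu^2\approx0.4444$.
\item[(c)] If also $k\eps^2\to0$, then $N(k,\eps,\alpha)=(\mu^2+o(1))\,k/\eps^2$.
\end{itemize}
\end{thm}

Parts (a) and (b) already give $\liminf N^\star/N>1.92$.

\section{A Lower Bound for All Confidence Sets}\label{sec:all}

\subsection{Size controls power}

\begin{lemma}[Change of measure]\label{lem:change}
A test of size at most $s$ has power at most $\sqrt s\,e^{nh^2(p,q)}$ at $(p,q)$. Every intersection test has size at most $2\alpha$.
\end{lemma}
\begin{proof}
Let $\theta=(p+q)/2$. Then
\[
\chi^2(p\|\theta)=\chi^2(q\|\theta)=\sum_i\frac{(p_i-q_i)^2}{2(p_i+q_i)}\le h^2(p,q).
\]
The likelihood ratio of the two samples with respect to $(\theta,\theta)$ thus has second moment at most $e^{2nh^2(p,q)}$. Cauchy--Schwarz gives the first claim. When $p=q$, disjoint sets cannot both contain $p$, which gives the second.
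\end{proof}

\subsection{Random witnesses}

\begin{lemma}[Witness lemma]\label{lem:witness}
Suppose that random count vectors $(X,Y)$ have both of the following descriptions.
\begin{itemize}
\item[(i)] There is a random vector $\Lambda$ such that $(\Lambda,X)$ and $(\Lambda,Y)$ are each within total variation $\delta$ of $(\Lambda,X^\circ)$, where $X^\circ\sim\Poi(\Lambda)$ given $\Lambda$.
\item[(ii)] There are random vectors $(a,b)$ such that $(X,Y)$ is within total variation $\delta$ of $(X',Y')$, where $(X',Y')\sim\Poi(a)\otimes\Poi(b)$ given $(a,b)$.
\end{itemize}
For $n\ge1$, let $E$ be the event that $|X'|,|Y'|\ge n$ and $\TV(a/|a|,b/|b|)\ge\eps$. If $\frac34\PP(E)>2\alpha+3\delta$, then $N(k,\eps,\alpha)>n$.
\end{lemma}
\begin{proof}
Suppose $N\le n$. Discarding surplus draws gives an intersection test with the required power at sample size $n$. Extend each of its confidence sets to arbitrary count vectors $x$ as follows. If $|x|<n$, return $\Delta_k$. Otherwise, list the $|x|$ observations in random order and use the first $n$.

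Under $\Poi(a)$, given a total of at least $n$, these observations are i.i.d.\ from $a/|a|$. By (ii), the extended sets of $X$ and $Y$ are disjoint with probability at least $\frac34\PP(E)-\delta$. By (i), each misses $\Lambda/|\Lambda|$ with probability at most $\alpha+\delta$, where $\Lambda/|\Lambda|$ means any fixed point of $\Delta_k$ if $\Lambda=0$. So they are disjoint with probability at most $2\alpha+2\delta$, a contradiction.
\end{proof}

Condition (i) allows any dependence between $X$ and $Y$ given $\Lambda$. Since $\alpha\le1/4$, the lemma applies whenever $\PP(E)\to1$ and $\delta\to0$. To check separation we use
\begin{equation}\label{eq:normalize}
\TV(a/|a|,b/|b|)\ \ge\ \frac{\|a-b\|_1-\big||a|-|b|\big|}{2|a|}.
\end{equation}

\subsection{Disjoint supports}

The simplest witness handles $\eps=1$. Let $\lambda=\log2$. Independently for each $i$, let $(a_i,b_i)$ be $(\lambda,0)$ or $(0,\lambda)$ with equal probability. Draw $(X,Y)\sim\Poi(a)\otimes\Poi(b)$, and set
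\[
\Lambda_i=\lambda\,\one\{X_i+Y_i>0\}.
\]
Then $\PP(\Lambda_i=\lambda)=1/2$, and $\PP(\Lambda_i=\lambda,X_i=j)=\pi_\lambda(j)/2$ for $j\ge1$. Hence $X\sim\Poi(\Lambda)$ given $\Lambda$, and likewise for $Y$.

Lemma~\ref{lem:witness} applies with $\delta=0$. The vectors $a$ and $b$ have disjoint supports, and $|X|/k$ and $|Y|/k$ tend in probability to $\lambda/2>1/3$. For all $k$ beyond a universal constant, we obtain
\begin{equation}\label{eq:disjoint}
N(k,\eps,\alpha)\ge N(k,1,\alpha)\ge k/3 .
\end{equation}

\subsection{Small separations}

For small $\eps$ we need two observations that are independent of each other, although both depend on the same sign. The idea of comparing the posterior with a uniform variable comes from Gutmann et al.\ \cite{gutmann} and Arieli et al.\ \cite[Prop.~2]{arieli}. The next lemma turns it into a chi-square condition.

\begin{lemma}[Independent observations of one sign]\label{lem:sign}
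Let $P_+,P_-$ be laws on a countable set with $\chi^2(P_+\|P_-)\le1/16$ and $\chi^2(P_-\|P_+)\le1/16$. There is a triple $(S,X,Y)$ such that $S$ is a uniform sign, $X$ and $Y$ each have law $P_S$ given $S$, and $X$ is independent of $Y$.
\end{lemma}
\begin{proof}
Write $P_\pm=(1\pm u)\bar P$, where $\bar P=(P_++P_-)/2$. Under $\bar P$ we have $\E u=0$. The two divergences sum to $8\E[u^2/(1-u^2)]$, so $\E[u^2/(1-u^2)]\le1/64$.

For $0\le t\le1/2$,
\[
\E(u-t)_+\le\tfrac12\E|u|\le\tfrac1{16}\le\tfrac14(1-t)^2 .
\]
For $1/2\le t\le1$, the inequality $(u-t)(1-u)\le(1-t)^2/4$ gives
\[
\E(u-t)_+\le\frac{(1-t)^2}4\,\E\frac{\one\{u>1/2\}}{1-u}\le\frac{(1-t)^2}4\,\E\frac{6u^2}{1-u^2}\le\frac{(1-t)^2}4 .
\]
The same bounds hold for $-u$. If $U$ is uniform on $[-1,1]$, then $\E(U-t)_+=(1-t)^2/4$. Both variables have mean zero, so $u$ is dominated by $U$ in convex order.

By Strassen's theorem \cite{strassen}, there is a coupling $(X,U)$ with $X\sim\bar P$ and $\E[U\mid X]=u(X)$. Let $(Y,U')$ be an independent copy, and put $S=\operatorname{sign}(U+U')$. Then $\E[S\mid X,U]=U$, so $\E[S\mid X]=u(X)$. This says that $X\sim P_S$ given $S$. The same holds for $Y$.
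\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:all}]
Suppose first that $\eps\le1/8$. Put $\tau=4\eps$, $\lambda=1/(144\tau^2)$ and $P_\pm=\Poi(\lambda(1\pm\tau))$. Both chi-square divergences are at most $e^{8\lambda\tau^2}-1<1/16$. Take $k$ independent triples from Lemma~\ref{lem:sign}, and set $\Lambda_i=\lambda(1+\tau S_i)$.

Condition (i) holds with $\delta=0$. Since $X$ and $Y$ are independent, so does (ii), with $a$ and $b$ independent copies of $\Lambda$. As $k\to\infty$, in probability and uniformly in $\eps$,
\[
\|a-b\|_1=(1+o(1))k\lambda\tau,\qquad |a|,|b|=k\lambda+o(k\lambda\tau).
\]
By \eqref{eq:normalize}, the normalized vectors are at distance at least $(2-o(1))\eps$. Also $k\lambda\ge k/36\to\infty$, so $\PP(E)\to1$ for $n=\lfloor k\lambda/2\rfloor$. Together with \eqref{eq:disjoint} for $\eps>1/8$, this proves $N\ge ck/\eps^2$ for all $k$ beyond a universal constant.

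Next consider the pair
\begin{equation}\label{eq:pair}
p=\big(\tfrac{1+\eps}2,\tfrac{1-\eps}2,0,\dots,0\big),\qquad q=\big(\tfrac{1-\eps}2,\tfrac{1+\eps}2,0,\dots,0\big).
\end{equation}
It has $\TV(p,q)=\eps$ and $h^2(p,q)\le2\eps^2$. Lemma~\ref{lem:change} gives $4N\eps^2\ge\log(9/(32\alpha))\ge c\log(1/\alpha)$. This supplies the second term and also covers bounded $k$.
\end{proof}

\section{The MVC Test at Every Pair}\label{sec:mvc}

\subsection{Poisson estimates}

With $\lambda_i=n\theta_i$, the multinomial probabilities factor as
\begin{equation}\label{eq:factor}
\PP_\theta(x)=\pi_n(n)^{-1}\prod_i\pi_{\lambda_i}(x_i).
\end{equation}
We have $\pi_\lambda(j)=\pi_j(j)e^{-K(j,\lambda)}$, where $K(j,\lambda)=j\log(j/\lambda)-j+\lambda$. The inequality $\log s\le s-1$ and Stirling's formula give
\[
(\sqrt j-\sqrt\lambda)^2\le K(j,\lambda)\le\frac{(j-\lambda)^2}\lambda,\qquad \frac1{e\sqrt{j+1}}\le\pi_j(j)\le\frac1{\sqrt{j+1}} .
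\]
If $u=|\sqrt j-\sqrt\lambda|$, then $\sqrt{\lambda+1}\le(1+u)\sqrt{j+1}$ and $1+u\le2e^{u^2/2}$. Therefore
\begin{equation}\label{eq:pmf}
\pi_\lambda(j)\le2(\lambda+1)^{-1/2}e^{-(\sqrt j-\sqrt\lambda)^2/2}.
\end{equation}
This bound and the maximum entropy bound for integer variables \cite{cover} yield
\begin{equation}\label{eq:entropy}
\tfrac12\log(\lambda+1)-\log2\le H(\lambda)\le\tfrac12\log\big(2\pi e(\lambda+\tfrac1{12})\big).
\end{equation}
For $\xi\sim\Poi(\lambda)$ we have $H(\lambda)=\lambda-\lambda\log\lambda+\E\log\xi!$. Differentiating and applying Jensen's inequality gives $H'(\lambda)=\E\log((\xi+1)/\lambda)\le1/\lambda$.

\begin{lemma}[Poisson versus binomial]\label{lem:gap}
Let $J(n,s)=\E\log\xi!-\E\log B!$, where $\xi\sim\Poi(ns)$, $B\sim\Bin(n,s)$ and $n\ge1$. Then $0\le J(n,s)\le s$ and $J(n,1/2)\ge1/25$.
\end{lemma}
The proof is in Appendix~A.

\subsection{A separable description of the MVC}

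Define
\[
f(j,\lambda)=\log\pi_\lambda(j)+H(\lambda)=(j-\lambda)\log\lambda-\log j!+\E\log\xi!,\qquad F(x,\theta)=\sum_if(x_i,n\theta_i),
\]
with $f(0,0)=0$ and $f(j,0)=-\infty$ for $j\ge1$. The estimates above show that
\begin{equation}\label{eq:fbounds}
f(j,\lambda)\le C\quad\text{always},\qquad f(j,\lambda)\ge-K(j,\lambda)-C\quad\text{if }j\le2\lambda .
\end{equation}

\begin{lemma}[The MVC lies between two superlevel sets]\label{lem:sandwich}
For every $x$,
\[
\{\theta:F(x,\theta)\ge1+\sqrt k\}\ \subseteq\ \cC^\star_\alpha(x)\ \subseteq\ \{\theta:F(x,\theta)\ge-\sqrt{k/\alpha}\}.
\]
\end{lemma}
\begin{proof}
We may assume $\PP_\theta(x)>0$ and omit categories with $\theta_i=0$. Let $X\sim\PP_\theta$. Up to a constant, $\log\PP_\theta(X)$ equals $\sum_i(X_i\log\lambda_i-\log X_i!)$. By \eqref{eq:es} and the inequality $s\log^2s\le(s-1)^2$,
\[
\Var\log\PP_\theta(X)\le\sum_i\E\Big[X_i\log^2\frac{X_i}{\lambda_i}\Big]\le\sum_i\frac{\Var X_i}{\lambda_i}\le k-1 .
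\]
Let $V=\log\PP_\theta(X)-\E\log\PP_\theta(X)$. Then $\rho_x(\theta)=\PP(V\le v)$, where
\[
v=\log\PP_\theta(x)-\E\log\PP_\theta(X)=F(x,\theta)-\sum_iJ(n,\theta_i).
\]
The last sum lies in $[0,1]$ by Lemma~\ref{lem:gap}. If $v\ge\sqrt k$, Cantelli's inequality gives $\rho_x(\theta)\ge1/2$. If $v<-\sqrt{k/\alpha}$, Chebyshev's inequality gives $\rho_x(\theta)<\alpha$.
\end{proof}

The variance bound is a multinomial analogue of the varentropy bound for log-concave densities \cite{fmw}. Note that $f(0,\lambda_\star)=\gamma>0$. An unobserved category can raise $F$ by a constant if it is assigned a little probability. This is why MVCs pay for empty categories.

\subsection{The diameter of an MVC}

\begin{lemma}[Hellinger radius]\label{lem:radius}
If $\theta\in\cC^\star_\alpha(x)$, then $nh^2(x/n,\theta)\le Ck+4\log(1/\alpha)$.
\end{lemma}
\begin{proof}
Every term of $\rho_x(\theta)$ is at most $\PP_\theta(x)$, so $\rho_x(\theta)\le\PP_\theta(x)^{1/2}\sum_y\PP_\theta(y)^{1/2}$. Relabel so that $\lambda_1\ge n/k$. By \eqref{eq:pmf}, $\sum_j\pi_\lambda(j)^{1/2}\le C(\lambda+1)^{1/4}$. Since $y_1$ is determined by the other counts, \eqref{eq:factor} and \eqref{eq:pmf} give
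\begin{align*}
\sum_y\PP_\theta(y)^{1/2}&\le C^k\pi_n(n)^{-1/2}(\lambda_1+1)^{-1/4}\prod_{i\ge2}(\lambda_i+1)^{1/4},\\
\PP_\theta(x)^{1/2}&\le C^k\pi_n(n)^{-1/2}e^{-nh^2(x/n,\theta)/4}\prod_{i\ge1}(\lambda_i+1)^{-1/4}.
\end{align*}
Multiply these and use $\pi_n(n)^{-1}(\lambda_1+1)^{-1/2}\le C\sqrt k$. The result is $\alpha\le C^ke^{-nh^2(x/n,\theta)/4}$.
\end{proof}

\subsection{The size of the MVC test}

\begin{prop}[Exponentially small size]\label{prop:size}
For every $n$, the MVC test has size at most $Ce^{-ck}$.
\end{prop}
\begin{proof}
Let $c_0=(16e)^{-2}$. We treat two ranges of $n$.

\emph{Case $n\le c_0k$.} We show that any two MVCs intersect. Given $x$ and $y$, let $\theta_i=(x_i+y_i)/(4n)+1/(2k)$. Then
\[
\PP_\theta(x)\ge4^{-n}\PP_{x/n}(x)\ge4^{-n}n!/n^n\ge(4e)^{-n}.
\]
So at most $(4e)^n$ outcomes are more likely than $x$.

Generate each draw from $\theta$ by a fair choice between the uniform law and $(x+y)/(2n)$. With probability at least $1/2$, the number $j$ of uniform draws is at least $n/2$. Condition on such a set of uniform draws and on the values of the other draws. Each outcome then has probability at most $j!/k^j\le(n/k)^{n/2}\le(16e)^{-n}$. Hence $\rho_x(\theta)\ge\frac12(1-4^{-n})>\alpha$, and the same holds for $y$.

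\emph{Case $n>c_0k$.} Let $p=q$, and condition on $t=X+Y$. Let $k_0$ be the number of zero entries of $t$. Put $\nu=c_0/2$ and $\delta=\nu k_0/n\le1/2$. Define $\theta\in\Delta_k$ by
\[
n\theta_i=\nu\quad\text{if }t_i=0,\qquad n\theta_i=(1-\delta)t_i/2\quad\text{if }t_i\ge1 .
\]
Each empty category contributes $f(0,\nu)\ge\nu\log(1/\nu)\ge6\nu$ to $F(X,\theta)$. For the others, $H'(\lambda)\le1/\lambda$ gives
\[
f\big(X_i,(1-\delta)t_i/2\big)-f(X_i,t_i/2)\ge(X_i+1)\log(1-\delta)+\delta t_i/2 .
\]
There are at most $2n$ such categories, and $\log(1-\delta)\ge-2\delta$. The right sides therefore sum to at least $-5n\delta=-5\nu k_0$. Thus
\begin{equation}\label{eq:Flower}
F(X,\theta)\ge\nu k_0+\sum_{i:\,t_i\ge1}f(X_i,t_i/2).
\end{equation}

Given $t$, the vector $X$ has the law of independent $B_i\sim\Bin(t_i,1/2)$ conditioned on $\sum_iB_i=n$. Relabel so that $t_1\ge2n/k$. The density of $(X_i)_{i\ge2}$ with respect to $(B_i)_{i\ge2}$ is at most
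\[
\frac{\max_j\PP(B_1=j)}{\PP(\sum_iB_i=n)}\le C\sqrt{n/t_1}\le C\sqrt k .
\]
For $t_i\ge1$, Lemma~\ref{lem:gap} gives $\E f(B_i,t_i/2)=J(t_i,1/2)\ge\nu$. By \eqref{eq:fbounds},
\[
|f(j,t_i/2)|\le C+2(j-t_i/2)^2/t_i\qquad(0\le j\le t_i).
\]
Hoeffding's inequality \cite{hoeffding} shows that the variables $f(B_i,t_i/2)$ are uniformly subexponential. By Bernstein's inequality and the density bound, the terms with $i\ge2$ in \eqref{eq:Flower} sum to at least $\nu(k-k_0-1)-\nu k/4$, except with probability $C\sqrt k\,e^{-ck}$.

Hoeffding's inequality also holds for the hypergeometric variable $X_1$. So $f(X_1,t_1/2)\ge-C-\nu k/4$, except with probability $2e^{-\nu k/4}$. Altogether, $F(X,\theta)\ge\nu k/2-C$ with probability at least $1-Ce^{-ck}$. The same holds for $Y$, with the same $\theta$. For large $k$, Lemma~\ref{lem:sandwich} then puts $\theta$ in both MVCs. For bounded $k$ the claim is trivial.
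\end{proof}

\subsection{Sample complexity}

\begin{proof}[Proof of Theorem~\ref{thm:pair} and of the upper bound in Theorem~\ref{thm:all}]
If the power at $(p,q)$ is at least $3/4$, Lemma~\ref{lem:change} and Proposition~\ref{prop:size} give
\[
2nh^2(p,q)\ge\max\big\{\log\tfrac9{32\alpha},\ ck-C\big\}.
\]
The first entry is at least $\log(9/8)$, so the maximum is at least $c(k+\log(1/\alpha))$.

Conversely, with probability at least $3/4$ we have both $p\in\cC^\star_{1/8}(X)$ and $q\in\cC^\star_{1/8}(Y)$. Suppose that on this event some $\theta$ lies in $\cC^\star_\alpha(X)\cap\cC^\star_\alpha(Y)$. Lemma~\ref{lem:radius} and the triangle inequality along $p,X/n,\theta,Y/n,q$ then give $nh^2(p,q)\le C(k+\log(1/\alpha))$. For larger $n$, the MVCs are disjoint on this event. The bound on $N^\star$ follows from $h\ge\TV$.
\end{proof}

\section{Sharp Constants}\label{sec:sharp}

\subsection{The constant for MVCs}

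For nonnegative integers $j,l$ and count vectors $x,y$, define
\[
z(j,l)=\frac{(j-l)^2-j-l}{j+l+4/3},\qquad T(x,y)=\sum_iz(x_i,y_i).
\]
Apart from the constant $4/3$, this is the two-sample statistic of \cite{chan}. The next two lemmas are proved in Appendices~B and~C.

\begin{lemma}[The contribution of one category]\label{lem:pointwise}
For all $j,l$ and $\lambda\ge0$, we have $\frac12\big(f(j,\lambda)+f(l,\lambda)\big)\le\gamma-\frac14z(j,l)$.
\end{lemma}

\begin{lemma}[Moments of $T$]\label{lem:moments}
If $n\ge2$ and $\TV(p,q)\ge\eps$, then
\[
\E T(X,Y)\ge\frac{4n^2\eps^2}{2n+10k/3}-4,\qquad \Var T(X,Y)\le42\big(\E T(X,Y)+k\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Fix a small $\eta>0$. By Lemmas~\ref{lem:sandwich} and~\ref{lem:pointwise},
\begin{equation}\label{eq:certificate}
T(x,y)>4\gamma k+4\sqrt{k/\alpha}\quad\Longrightarrow\quad\cC^\star_\alpha(x)\cap\cC^\star_\alpha(y)=\emptyset .
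\end{equation}
Take $n=\lceil(2\gamma+\eta)k/\eps^2\rceil$. Then $k/n\to0$, and Lemma~\ref{lem:moments} gives $\E T\ge(4\gamma+2\eta-o(1))k$. By Chebyshev's inequality, the power tends to one uniformly over pairs at distance at least $\eps$.

For the lower bound, take the pair \eqref{eq:pair}. Theorem~\ref{thm:pair} excludes $n<ck/\eps^2$, so suppose $ck\le n\eps^2\le(2\gamma-\eta)k$. Define $\theta$ by $n\theta_i=\lambda_\star$ for $i\ge3$ and $\theta_1=\theta_2$.

Both $k$ and $\sqrt n$ are $o(n\eps)$. For $i=1,2$ we thus have $n\theta_i=(1+o(1))n/2$ and, in probability, $|X_i-n\theta_i|=(1+o(1))n\eps/2$. A Taylor expansion gives $K(X_i,n\theta_i)=(1+o(1))n\eps^2/4$. By \eqref{eq:fbounds},
\[
F(X,\theta)\ge\gamma(k-2)-(1+o(1))\frac{n\eps^2}2-C\ge\Big(\frac\eta2-o(1)\Big)k .
\]
The same holds for $Y$. By Lemma~\ref{lem:sandwich}, the power tends to zero uniformly over this range of $n$.
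\end{proof}

\subsection{Confidence sets that need fewer samples}

Let $r_n(\theta)=\E_\theta\|X-n\theta\|_1$, and define
\[
\mathcal B_\alpha(x)=\big\{\theta\in\Delta_k:\ \|x-n\theta\|_1\le r_n(\theta)+\sqrt{n/\alpha}\big\}.
\]
By \eqref{eq:es}, $\Var\|X-n\theta\|_1\le n$. Chebyshev's inequality shows that $\mathcal B_\alpha$ is a confidence set for every $n$ and $k$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Fix $\mu_1>\mu$. Let $n=\lceil\mu_1^2k/\eps^2\rceil$ and $\omega=\sqrt{nk}$, so that $n\eps\ge\mu_1\omega$ and $k+\sqrt n=o(\omega)$. Suppose $\TV(p,q)\ge\eps$. Put $a=np$, $b=nq$ and $\sigma=\sum_i\sqrt{(a_i+b_i)/2}\le\omega$. All estimates below are uniform in $p$ and $q$.

We use the $L^1$ Berry--Esseen theorem \cite{cgs}: a sum of independent centered variables bounded by one is within Wasserstein distance $C$ of the centered normal law with the same variance. It gives
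\[
r_n(\theta)\le\E|G|\sum_i\sqrt{n\theta_i}+Ck .
\]
Also $r_n(\theta)\le\omega$, by Cauchy--Schwarz.

With probability tending to one, $\|X-a\|_1$ and $\|Y-b\|_1$ are at most $2\omega$. Suppose that on this event some $\theta$ lies in $\mathcal B_\alpha(X)\cap\mathcal B_\alpha(Y)$. For large $k$ we then have $\|n\theta-(a+b)/2\|_1\le4\omega$. Consequently $\sum_i\sqrt{n\theta_i}\le\sigma+\sqrt{4k\omega}=\sigma+o(\omega)$, and
\begin{equation}\label{eq:l1upper}
\|X-Y\|_1\le2\sigma\,\E|G|+o(\omega).
\end{equation}

On the other hand, the standard deviation of $X_i-Y_i$ is within $\sqrt n(p_i+q_i)$ of $\sqrt{a_i+b_i}$. The normal approximation and the triangle inequality give
\[
\E\|X-Y\|_1\ge\sum_i\E\Big||a_i-b_i|+\sqrt{a_i+b_i}\,G\Big|-o(\omega)\ge\E\big|2\mu_1\omega+\sqrt2\,\sigma G\big|-o(\omega).
\]
By \eqref{eq:es}, $\Var\|X-Y\|_1\le2n=o(\omega^2)$.

The function $\sigma\mapsto\E|2\mu_1\omega+\sqrt2\sigma G|-2\sigma\E|G|$ is decreasing. At $\sigma=\omega$ it equals $2\omega(\E|\mu_1+G/\sqrt2|-\E|G|)$, which is a fixed positive multiple of $\omega$ by \eqref{eq:constants}. So \eqref{eq:l1upper} fails with probability tending to one, and the power tends to one.
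\end{proof}

\subsection{The matching lower bound}

To show that no confidence sets do better, we need a witness at exactly the separation where the last argument stops. It comes from the following proposition, proved in Appendix~D.

\begin{prop}[An extremal average of two normal variables]\label{prop:gauss}
There are dependent standard normal variables $Z,Z'$ such that $(Z-Z')/2$ has the law of $\mu S+G/\sqrt2$.
\end{prop}

By the triangle inequality and \eqref{eq:constants}, this would be false for any larger shift than $\mu$. Related representation problems are studied for uniform variables in \cite{mao} and for sums of three Gaussian vectors in \cite{hua}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(c)]
Fix $\eta\in(0,1)$, and let $\lambda=(1-\eta)\mu^2/\eps^2$. Since $k\eps^2\to0$, we can choose $B$ with $\sqrt k=o(B)$ and $B=o(\sqrt\lambda)$. Let $U$ be independent of all other variables, with density $w(u)=B^{-1}\cos^2(\pi u/(2B))$ on $[-B,B]$. For any shift $s$,
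\[
h^2(U+s,U)\le s^2\|(\sqrt w)'\|_2^2\le Cs^2/B^2 .
\]

With $Z,Z'$ from Proposition~\ref{prop:gauss}, compare the two pairs
\begin{equation}\label{eq:twopairs}
(U+Z,\ U+Z')\qquad\text{and}\qquad(U+\mu S+G,\ U-\mu S+G').
\end{equation}
Their differences have the same law. In each pair, the midpoint is $U$ plus a shift with second moment at most one. Condition on the variables other than $U$ and use the convexity of $h^2$. In the coordinates (difference, midpoint), each pair is then within Hellinger distance $C/B$ of the product of the difference law and the law of $U$. So the two pairs are within $C/B$ of each other.

Let $\ell(u)=(\sqrt\lambda+u/2)_+^2$, and let $\bar\ell(u)$ be the nearest integer to $\ell(u)$. We use \cite[Thm.~4]{bclz}: if $\xi\sim\Poi(s)$ and $V$ is independent and uniform on $[-\frac12,\frac12)$, then $2\operatorname{sign}(\xi+V)\sqrt{|\xi+V|}$ is within squared Hellinger distance $C/s$ of $2\sqrt s+G$. Inverting this transformation gives
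\begin{equation}\label{eq:round}
h^2\big(\bar\ell(u+G),\Poi(\ell(u))\big)\le C/\lambda\qquad(|u|\le B+1).
\end{equation}

Independently in each of the $k$ coordinates, set
\[
\Lambda_i=\ell(U),\quad X_i=\bar\ell(U+Z),\quad Y_i=\bar\ell(U+Z'),\quad a_i=\ell(U+\mu S),\quad b_i=\ell(U-\mu S).
\]
By \eqref{eq:round}, the comparison of the pairs \eqref{eq:twopairs}, and subadditivity, both conditions of Lemma~\ref{lem:witness} hold with
\[
\delta=C\sqrt k\,\big(B^{-1}+\lambda^{-1/2}\big)\to0 .
\]

Finally, $a_i-b_i=2\mu S_i(\sqrt\lambda+U_i/2)$. Hence $\|a-b\|_1=(2\mu+o(1))k\sqrt\lambda$ and $|a|,|b|=(1+o(1))k\lambda$. The difference $|a|-|b|$ has mean zero and variance $O(k\lambda)$. By \eqref{eq:normalize}, the normalized vectors are, in probability, at distance at least $(1-o(1))\mu/\sqrt\lambda$, which eventually exceeds $\eps$. Thus $\PP(E)\to1$ for $n=\lfloor(1-\eta)k\lambda\rfloor$, and $N\ge(1-\eta)^2\mu^2k/\eps^2$ eventually. Let $\eta\to0$ and combine with part (b).
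\end{proof}

\section{Summary}

This paper determined the sample complexity of A/B testing by confidence set intersection. No choice of sets brings it below the order needed to learn the distributions. MVCs attain that order, but they pay for every category at every pair. Asymptotically, their worst-case cost is more than $1.92$ times that of simple $\ell_1$ sets. When the only goal is to detect a difference over many categories, a direct two-sample test is preferable to either.

The constant $\mu^2$ is proved optimal only when $k\eps^2\to0$. Whether it remains optimal when $\eps$ tends to zero more slowly is left open.

\section*{Appendix}

\subsection{Detailed Proof of Lemma~\ref{lem:gap}}

\begin{proof}
Replace the $n$ Bernoulli summands of $B$, one at a time, by independent $\Poi(s)$ variables. Consider one replacement. Let $P$ be the new summand and $W$ the sum of the other $n-1$. The expected log-factorial increases by
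\[
\E\big[\log(W+P)!-\log W!-P\log(W+1)\big]=\E\sum_{i=1}^P\log\frac{W+i}{W+1}.
\]
This is nonnegative and at most $\E\binom P2\,\E\frac1{W+1}=\frac{s^2}2\E\frac1{W+1}$. For $n\ge2$,
\[
\E\frac1{W+1}=\int_0^1\E u^W\,du\le\int_0^1e^{-(n-1)s(1-u)}\,du\le\frac1{(n-1)s}.
\]
Summing over the replacements gives $J(n,s)\le s$. For $n=1$ the bound is $s^2/2\le s$.

Each increase is also at least $\PP(P\ge2)\,\E\frac1{W+2}$. For $s=1/2$ we have $\PP(P\ge2)>0.09$, and Jensen's inequality gives $\E\frac1{W+2}\ge\frac2{n+3}$. Hence $J(n,1/2)\ge0.18\,n/(n+3)\ge1/25$.
\end{proof}

\subsection{Detailed Proof of Lemma~\ref{lem:pointwise}}

\begin{proof}
Let $t=j+l$. The left side of the claimed inequality is
\[
A=\tfrac t2\log\lambda-\lambda+H(\lambda)-\tfrac12\log(j!\,l!).
\]
The only numerical fact needed about $\gamma$ is $\gamma\ge H(1/2)-1/2>0.42$.

If $t=0$, then $z=0$, and $A\le\gamma$ by definition. If $t=1$, then again $z=0$. Bounding entropy by the cross entropy with a geometric law gives $H(\lambda)\le\log\frac94+\lambda\log\frac95$. Maximizing over $\lambda$,
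\[
A\le\log\tfrac94-\tfrac12\log\big(2-2\log\tfrac95\big)-\tfrac12<0.41<\gamma .
\]

Now let $t\ge2$ and $u=(t+1)/2$. By \eqref{eq:entropy} and concavity of the logarithm,
\begin{align*}
\tfrac t2\log\lambda-\lambda+H(\lambda)
&\le\tfrac12\log(2\pi e)+u\log\Big(\lambda+\frac1{24u}\Big)-\lambda\\
&\le\tfrac12\log(2\pi e)+u\log u-u+\frac1{24u}\\
&\le\log\Gamma\big(\tfrac t2+1\big)+\frac12+\frac1{12u}.
\end{align*}
The last step is Stirling's bound $\log\Gamma(u+\frac12)\ge u\log u-u+\frac12\log(2\pi)-\frac1{24u}$.

The trigamma function $\psi'=(\log\Gamma)''$ is convex, and $\psi'(s)\ge\frac1s+\frac1{2s^2}\ge\frac1{s-1/3}$ for $s\ge1$. Therefore
\[
\tfrac12\log(j!\,l!)-\log\Gamma\big(\tfrac t2+1\big)\ge\frac{(j-l)^2}8\,\psi'\big(\tfrac t2+1\big)\ge\frac{(j-l)^2}{4(t+4/3)} .
\]
Combining the two bounds,
\[
A+\frac{z(j,l)}4\le\frac12+\frac1{6(t+1)}-\frac t{4(t+4/3)}\le\frac12+\frac1{18}-\frac3{20}<0.41<\gamma.\qedhere
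\]
\end{proof}

\subsection{Detailed Proof of Lemma~\ref{lem:moments}}

\begin{proof}
We first bound the mean. Fix a category and drop its index, so that $X\sim\Bin(n,p)$ and $Y\sim\Bin(n,q)$. Let $A=1-p+pu$ and $B=1-q+qu$, and note that $pB-qA=p-q$. The numerator of $z$ is $X(X-1)+Y(Y-1)-2XY$. Differentiating the generating functions gives
\[
\E\big[((X-Y)^2-X-Y)u^{X+Y}\big]=u^2\big[n^2(p-q)^2(AB)^{n-2}-np^2A^{n-2}B^n-nq^2A^nB^{n-2}\big].
\]
Multiply by $u^{1/3}$ and integrate over $[0,1]$. The left side becomes $\E z(X,Y)$. Jensen's inequality gives $(AB)^{n-2}\ge u^{n(p+q)}$. Also $p\int_0^1A^{n-2}du\le1/(n-1)$, and similarly for $B$. Hence
\[
\E z(X,Y)\ge\frac{n^2(p-q)^2}{n(p+q)+10/3}-2(p+q).
\]
Summing over categories and applying Cauchy--Schwarz proves the first claim.

For the variance, let $t=j+l$ and $D=j-l$. If $j\ge1$, then $|D^2-t|\le t(|D|+1)$ gives
\[
|z(j,l)-z(j-1,l)|=\bigg|\frac{2D-2}{t+1/3}-\frac{D^2-t}{(t+4/3)(t+1/3)}\bigg|\le\frac{3(|D|+1)}t .
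\]
The same bound holds in the second argument. A category with $t\ge1$ therefore contributes at most
\[
\frac{9(|D|+1)^2}t\le\frac{42(D^2+1)}{t+4/3}\le42\big(z(j,l)+1\big)
\]
to the two sums in \eqref{eq:es}. A category with $t=0$ contributes nothing. Summing proves the second claim.
\end{proof}

\subsection{Detailed Proof of Proposition~\ref{prop:gauss}}

\begin{proof}
Let $\phi$ be the standard normal density, and let
\[
g(v)=\frac{e^{-(v-\mu)^2}+e^{-(v+\mu)^2}}{2\sqrt\pi}
\]
be the density of $\mu S+G/\sqrt2$. We work on $(0,\infty)$ and put $d=\phi-g$. By symmetry and \eqref{eq:constants},
\begin{equation}\label{eq:zero}
\int_0^\infty d(v)\,dv=\int_0^\infty v\,d(v)\,dv=0 .
\end{equation}

\medskip\noindent\emph{Step 1: Reduction to symmetric splits.}
It suffices to find a finite measure $\nu$ on $\{(v,r):0\le r\le v\}$ whose $v$-marginal has a density $\nu_1\le g$, and such that
\begin{equation}\label{eq:split}
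\int\big(\tfrac12\delta_{v-r}+\tfrac12\delta_{v+r}-\delta_v\big)\,\nu(dv,dr)=d .
\end{equation}
Indeed, add the mass $g-\nu_1$ at $r=0$, and draw $(v,r)$ from twice the resulting measure. With independent uniform signs $S,S'$, put $Z=S(v+S'r)$ and $Z'=-S(v-S'r)$. Both $v+S'r$ and $v-S'r$ have density $2(g+d)=2\phi$ on $(0,\infty)$. So $Z$ and $Z'$ are standard normal, and $(Z-Z')/2=Sv$ has density $g$.

\medskip\noindent\emph{Step 2: The shape of $d$.}
We have
\[
\frac{g(v)}{\phi(v)}=\sqrt2\,e^{-\mu^2-v^2/2}\cosh(2\mu v),\qquad
\frac{g'(v)}{\phi'(v)}=\frac{g(v)}{\phi(v)}\Big(2-4\mu^2\,\frac{\tanh(2\mu v)}{2\mu v}\Big).
\]
Both ratios are strictly log-concave functions of $v^2$. This holds because $\log\cosh\sqrt s$ is strictly concave, $\tanh(\sqrt s)/\sqrt s$ is convex and at most one, and $4\mu^2<2$. Both ratios are below one near $0$ and near $\infty$. It follows that $\{d<0\}$ is an interval $(v_0,v_1)$, and that $d$ has exactly one local minimum and one local maximum on $(0,\infty)$.

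Evaluating the normal density gives the following rounded values.
\[
\begin{array}{c|cccccc}
v&0&0.56&1.07\ \text{(minimum)}&1.7&1.8&2.3\ \text{(maximum)}\\\hline
d(v)&0.0372&-0.0005&-0.0285&-0.0040&0.0002&0.0087
\end{array}
\]
The normal distribution function gives $\int_{1.8}^\infty d\approx0.0086$. Write $d=L-M+R$, where $L,M,R\ge0$ are supported on $(0,v_0)$, $(v_0,v_1)$ and $(v_1,\infty)$. We will use only
\begin{equation}\label{eq:numbers}
0<v_0<0.56,\qquad1.7<v_1<1.8,\qquad M\le0.03,\qquad R\le0.01,\qquad\int R\ge0.008 .
\end{equation}

\medskip\noindent\emph{Step 3: A walk that carries $M$ to $L+R$.}
Draw $(x,z)$ from the probability measure $W$ with density $\kappa(z-x)L(x)R(z)$, where $\kappa$ is a normalizing constant. Let $\zeta=(x+z)/2$. Start a walk from the measure $M(y)\,dy$, and stop it when it reaches $x$ or $z$. From position $v$ it moves to $v\pm r$ with equal probability, where
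\[
r=z-v\quad\text{if }v\ge\zeta,\qquad r=\min\{v-x,\ \zeta-v\}\quad\text{if }v<\zeta .
\]
This is a variant of bold play \cite{dubins}. The walk stays in $[x,z]$, so $r\le v$. Each step lands in $\{x,\zeta,z\}$ with probability at least $1/2$, and the step from $\zeta$ is the last. The expected number of steps is thus at most three.

Let $\nu$ be the expected sum of $\delta_{(v,r)}$ over all steps, integrated over $W$ and $M$. By telescoping, the left side of \eqref{eq:split} is the exit measure minus $M$.

The walk is a bounded martingale, so from $y$ it exits at $z$ with probability $(y-x)/(z-x)$. As functions of $(x,z)$, the exits at $z$ and at $x$ therefore have densities
\[
\kappa L(x)R(z)\int(y-x)M(y)\,dy\qquad\text{and}\qquad\kappa L(x)R(z)\int(z-y)M(y)\,dy .
\]
Hence the exit measure is $c_LL+c_RR$ for some constants $c_L,c_R$. It has the same mass and first moment as $M$, and by \eqref{eq:zero} so does $L+R$. Since $L$ and $R$ have different barycenters, $c_L=c_R=1$. This proves \eqref{eq:split}. It also shows that exits at $z$ have density $\tilde L(x)R(z)$, where $\tilde L$ is a probability density on $(0,v_0)$.

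\medskip\noindent\emph{Step 4: The occupation density.}
Put $t=2v-v_0$. Note that $v\le\zeta$ implies $z>t$. The starting positions contribute $M$ to $\nu_1$. Every later position from which a step is taken is of one of three kinds.

(i) \emph{Positions reached from $(\zeta,z)$.} A step from $u\in(\zeta,z)$ either exits or moves left to $2u-z$. It halves the surviving mass and doubles lengths, so it divides the density bound by four. A walk that is in $(x,\zeta]$ never enters $(\zeta,z)$ afterwards. These positions therefore lie below $v_1$, and their total density is at most $0.03\sum_{i\ge1}4^{-i}=0.01$.

(ii) \emph{Positions in $(x,\zeta)$ reached from $(x,\zeta)$.} By (i), the first position in $(x,\zeta)$ has density at most $0.03+0.01=0.04$. A further step that stays in $(x,\zeta)$ halves the mass and applies the doubling map of this interval. That map preserves Lebesgue measure, so the density bound is halved. The total density is at most $0.04$, and it vanishes unless $v<\zeta$. After averaging over $W$, the contribution is at most $0.04\,W\{z>t\}$.

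(iii) \emph{Visits to $\zeta$.} Half of these are followed by an exit at $z$. So they have density at most $2\tilde L(x)R(z)$ as a function of $(x,z)$. Their contribution at $v=(x+z)/2$ is at most
\[
4\int\tilde L(x)R(2v-x)\,dx\le4\sup_{z>t}R(z).
\]

Altogether,
\begin{equation}\label{eq:occupation}
\nu_1(v)-M(v)\le0.01\cdot\one\{v<v_1\}+0.04\,W\{z>t\}+4\sup_{z>t}R(z).
\end{equation}

\medskip\noindent\emph{Step 5: Comparison with $g$.}
Since $g-M=\min\{\phi,g\}$, it remains to bound the right side of \eqref{eq:occupation} by $\min\{\phi(v),g(v)\}$.

For $v\le1.7$, the right side is at most $0.09$ by \eqref{eq:numbers}. On $(0,v_0]$ the minimum is $g\ge e^{-\mu^2}/(2\sqrt\pi)>0.18$. On $[v_0,1.7]$ it is $\phi\ge\phi(1.7)>0.094$.

For $v>1.7$, use $R\le\phi$ and $\kappa^{-1}\ge(v_1-v_0)\int L\int R$. By \eqref{eq:numbers},
\[
W\{z>t\}\le\frac{\int_t^\infty z\phi(z)\,dz}{1.14\cdot0.008}\le110\,\phi(t).
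\]
The right side of \eqref{eq:occupation} is therefore at most $0.01\cdot\one\{v<v_1\}+9\phi(2v-0.56)$.

If $1.7<v<v_1$, this is at most $0.01+9\phi(2.84)<0.074$, while $\phi(v)>\phi(1.8)>0.078$. If $v\ge v_1$, we use
\[
9\phi(2v-0.56)\le\frac{e^{-(v-\mu)^2}}{2\sqrt\pi}\le g(v).
\]
The first inequality holds at $v=1.7$, where its left side is below $0.064$ and its right side is above $0.096$. It persists for larger $v$, because the logarithmic derivatives satisfy $-4v+1.12<-2v+2\mu$. Thus $\nu_1\le g$ everywhere, and Step~1 completes the proof.
\end{proof}

\end{document}
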